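# Risk-Sensitive Agent Compositions by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a composition of AI agents amounts to choosing a path in a directed acyclic graph whose edges incur random losses. The BucketedVaR algorithm of Shabadi and Alur looks for a path that minimizes the value-at-risk of the largest loss. They show that its estimate is sound and, when the losses are independent, asymptotically near-optimal. We give simpler proofs of both guarantees by fixing a threshold in advance and counting the samples that cross it. The only concentration inequality needed is the binomial tail bound. We use no uniform convergence of distribution functions, no optimal allocation of the risk budget, and no convergence of quantiles. The proofs also reduce the error in the soundness bound by a factor of at least $\sqrt{|V|}$ on a graph with $|V|$ vertices, and they make near-optimality a finite-sample statement.

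## 1 Introduction

An agentic workflow passes a task through several specialized agents, and one badly behaved agent can make the whole execution unsafe. Shabadi and Alur (2026) therefore score a composition by the maximum of its agents' losses. They seek the composition for which the $(1-\alpha)$-quantile of this maximum, its *value-at-risk*, is smallest. Their algorithm, BucketedVaR, splits the risk budget $\alpha$ into $d$ equal units and distributes them along a path by dynamic programming. Each quantile is estimated from $n$ samples.

Their main result has two parts. *Soundness* (their Theorem 1) says that the returned estimate bounds the risk of the returned path, up to sampling error. *Near-optimality* (their Theorem 2) says that, for independent losses and as $n,d\to\infty$, the estimate is at most the $(1-\alpha+\alpha^2/2)$-quantile of the loss of the best path.

The original soundness proof controls every empirical distribution function with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, using Massart's sharp constant, and adds the errors along the path. The original near-optimality proof takes an allocation that equalizes the edge quantiles and then passes to the limit in both the allocation and the quantile estimates. Two examples show that these steps need additional care.

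**Example 1: Reused samples.** Let $n=1$, and let the first agent on a path output its own loss, which is uniform on $[0,1]$. At full budget the algorithm tries this agent $d+1$ times and keeps the best attempt. The next agent is then tested on the minimum of $d+1$ uniform variables, whereas in deployment it receives a single uniform variable. So the samples on an edge need not follow that edge's true loss distribution, as a direct application of DKW would require.

**Example 2: Atoms.** If every loss is constant, every tail probability is $0$ or $1$. No common threshold then has tail probabilities that sum to $\alpha$, as the equalizing allocation in the original proof requires.

Our proofs avoid both steps. An empirical $(1-b)$-quantile is at most $x$ exactly when at most $bn$ samples exceed $x$. We take $x$ to be the quantile that appears in the theorem, and each theorem becomes a statement about binomial counts.

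The contributions of this paper are as follows.

1. We prove soundness with one count for each path and allocation. The argument accounts for sample reuse and gives a smaller error term (Theorem 1).
2. We prove near-optimality with one count for each edge of the best path. The argument covers arbitrary loss distributions and gives explicit bounds on $n$ and $d$ (Theorem 2).

### 1.1 Related work

The model, the algorithm and the two guarantees are due to Shabadi and Alur (2026), whose proofs are the only earlier ones we know. We keep two of their ideas: the union bound over the edges of a path, which we apply to the samples themselves, and the estimate $\prod_i(1-a_i)\le e^{-\sum_i a_i}$. We do not need the results of Dvoretzky et al. (1956) and Massart (1990) on which their analysis rests.

The closest work in method is the analysis of sampled chance constraints by Luedtke and Ahmed (2008). They obtain feasibility over a finite set from a binomial tail bound and a union bound. They also bound the sampled optimum by showing that one fixed solution remains feasible. We adapt this pair of arguments to a dynamic program whose later samples depend on its earlier choices. To do so we use the standard coupling device of drawing all randomness in advance.

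Rounding costs to a grid is classical for constrained shortest paths (Hassin, 1992), and Zhou et al. (2026) apply it to risk budgets on acyclic graphs. Quantiles of a maximum edge weight also arise in stochastic bottleneck problems (Ishii and Nishida, 1983; Shen et al., 2015). Li (2026) certifies the risk of an agent pipeline that is fixed before the audit samples are drawn, whereas here the samples also select the pipeline.

## 2 Agent graphs and their risk

For a real random variable $Y$, let
$$\operatorname{quantile}(Y,u)=\inf\{x\in\mathbb R:\Pr[Y\le x]\ge u\},$$
which is $-\infty$ when $u\le0$. If $0<u<1$ and $x=\operatorname{quantile}(Y,u)$, then
$$\Pr[Y\le x]\ge u\qquad\text{and}\qquad\Pr[Y\ge x]\ge1-u.\tag{1}$$
Apply the same definition to the empirical distribution of $\ell_1,\dots,\ell_n$. For $0\le b<1$, the empirical $(1-b)$-quantile $w$ satisfies
$$w\le x\iff\#\{j:\ell_j>x\}\le bn.\tag{2}$$

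**Definition (Agent graph).** An agent graph $G$ is a finite directed acyclic graph $(V,E)$ with a source $s$, a terminal $t\ne s$, and a distribution $\mathcal D_s$ of inputs at $s$. Each edge $e=(u,v)$ carries an agent $f_e$, which maps an input at $u$ to a random trace and an output at $v$. It also carries a function $L_e$ that assigns a real loss to the trace.

We discard vertices that cannot be reached from $s$. A *rollout* of a path $p$ starting at $s$ draws an input from $\mathcal D_s$ and runs the agents of $p$ in order, each on the output of the previous one. Let $Y_p$ be the largest loss in a rollout. Shabadi and Alur denote it by $L_p(Z_p)$.

**Objective.** Given $\alpha\in(0,1)$, find an $s$–$t$ path $p$ that minimizes $\operatorname{quantile}(Y_p,1-\alpha)$.

## 3 Bounding the risk of the returned path

We first restate the algorithm. Let $B=\{0,\alpha/d,\dots,\alpha\}$. A *state* is a pair $(v,\beta)\in V\times B$. There is a *step* from $(u,\beta')$ to $(v,\beta)$ whenever $(u,v)\in E$ and $\beta'\le\beta$. Its *budget* is $\beta-\beta'$.

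> **Algorithm** $\mathrm{BucketedVaR}(G,d,n,\alpha)$ (Shabadi and Alur, 2026)
>
> 1. Draw $n$ independent inputs from $\mathcal D_s$. For every $\beta\in B$, store them at $(s,\beta)$ and set $Q(s,\beta)=-\infty$.
> 2. For each $v\ne s$ in topological order and each $\beta\in B$:
>    - For each step $\sigma:(u,\beta')\to(v,\beta)$, run $f_{(u,v)}$ afresh on each of the $n$ inputs stored at $(u,\beta')$. Call the results the *batch* of $\sigma$. Let $w_\sigma$ be the empirical $(1-(\beta-\beta'))$-quantile of its losses.
>    - Set $Q(v,\beta)=\min_\sigma\max\{Q(u,\beta'),w_\sigma\}$. Record the first minimizing step and store its $n$ outputs at $(v,\beta)$.
> 3. Return $q=Q(t,\alpha)$ and the path $p$ found by following the recorded steps back from $(t,\alpha)$.

A *route* is a chain of steps starting at some state $(s,\beta_0)$. It is *complete* if it ends at $(t,\alpha)$. A complete route is thus an $s$–$t$ path together with budgets $b_i\in B$ satisfying $\sum_i b_i\le\alpha$, and its starting bucket is $\beta_0=\alpha-\sum_i b_i$. The recorded steps leading to $(t,\alpha)$ form the *returned route*.

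Say that a step with budget $b$ *passes* $x$ if at most $bn$ losses in its batch exceed $x$. By (2), this means $w_\sigma\le x$. Every step satisfies $Q(v,\beta)\le\max\{Q(u,\beta'),w_\sigma\}$, with equality for recorded steps. Iterating along a route gives two facts.

**(A)** Every step of the returned route passes $q$.

**(B)** If every step of some complete route passes $x$, then $q\le x$.

Fact (A) yields soundness, with no independence assumption.

**Theorem 1 (Soundness).** *Let $G$ be an agent graph, let $d,n\ge1$ be integers, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, the output $(q,p)$ of $\mathrm{BucketedVaR}(G,d,n,\alpha)$ satisfies*
$$q\ge\operatorname{quantile}(Y_p,1-\alpha-\gamma_0),\qquad\gamma_0=\sqrt{\frac{(|V|-1)\ln(d+2)+\ln(1/\delta)}{2n}}.$$
*With constant-cost sampling, the running time is $O(n(d+1)^2|V|^2)$.*

*Proof sketch.* By (A), at most $\alpha n$ of the $n$ rollouts along the returned route have a loss above $q$. If $q$ is too small, that route has an unusually small binomial count. There are at most $(d+2)^{|V|-1}$ complete routes, so a union bound suffices. Appendix B gives the full proof. ∎

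The original theorem has the error term
$$\gamma=|V|\sqrt{\frac{\ln(K/\delta)}{2n}},\qquad K=2(d+1)^2|V|^2.$$
Since $d+2\le K$, the numerator in $\gamma_0$ is at most $|V|\ln(K/\delta)$. Hence $\gamma_0\le\gamma/\sqrt{|V|}$, and Theorem 1 implies the original statement.

Fact (B) yields near-optimality. As in the original theorem, we now assume that the edge losses are given by independent real random variables $(R_e)_{e\in E}$. Thus $Y_p=\max_{e\in p}R_e$, and the losses in a batch on $e$ are $n$ independent copies of $R_e$.

**Theorem 2 (Near-optimality).** *Suppose the edge losses are independent in this sense. Let $p^*$ be any $s$–$t$ path, for instance an optimal one, and let $m$ be its number of edges. If $d\ge12m/\alpha^2$, then*
$$\Pr\left[q>\operatorname{quantile}\left(Y_{p^*},1-\alpha+\frac{\alpha^2}{2}\right)\right]\le m\exp\left(-\frac{n\alpha^6}{72m^2}\right).$$

*Proof sketch.* Let $x$ be the quantile in the statement. The probabilities that the edges of $p^*$ exceed $x$ sum to strictly less than $\alpha$. We can therefore give each edge a budget slightly larger than its probability. With high probability all these steps pass $x$, and (B) applies. Appendix B gives the full proof. ∎

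For any $\delta\in(0,1)$, the failure probability is at most $\delta$ as soon as $d\ge12m/\alpha^2$ and $n\ge72m^2\alpha^{-6}\ln(m/\delta)$. This proves the original asymptotic statement, whatever the relative rates at which $n$ and $d$ grow.

## 4 Limitations

We have not optimized the constants, and the sample size in Theorem 2 is large for small $\alpha$. Like the original, Theorem 2 requires independence. The remark in Appendix B treats a weaker form of that assumption. Shabadi and Alur also propose an approximation of the conditional value-at-risk. It is not part of either theorem, and we do not analyze it.

## 5 Conclusion and future directions

Both guarantees for BucketedVaR follow from counting samples at fixed thresholds. Soundness holds because no route looks much safer than it is. Near-optimality holds because one explicit route stays within its budgets. A natural next question is whether the term $(|V|-1)\ln(d+2)$ in Theorem 1, which pays for selection among routes, is necessary in the worst case.

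## References

M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 7(4), 1973.

A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27(3), 1956.

R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1), 1992.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

H. Ishii and T. Nishida. Stochastic bottleneck spanning tree problem. *Networks*, 13(3), 1983.

Z. Li. Post-hoc trajectory-risk certification for modular LLM-based security agents. arXiv:2608.05199, 2026.

J. Luedtke and S. Ahmed. A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2), 2008.

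P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

G. Shabadi and R. Alur. Risk-sensitive agent compositions. *ICLR*, 2026. arXiv:2506.04632.

S. Shen, M. Kurt, and J. Wang. Chance-constrained programming models and approximations for general stochastic bottleneck spanning tree problems. *INFORMS Journal on Computing*, 27(2), 2015.

W. Zhou, M. L. Li, and S. Zhu. Safe meta-policy design with risk control. arXiv:2610.10393, 2026.

## Appendix A: Use of language models

This paper, including its proofs, was written by a language model.

## Appendix B: Proofs of soundness, running time, and near-optimality

We use the binomial case of the inequality of Hoeffding (1963). If $N\sim\operatorname{Bin}(n,a)$ and $\varepsilon>0$, then
$$\Pr[N\ge n(a+\varepsilon)]\le e^{-2n\varepsilon^2}\qquad\text{and}\qquad\Pr[N\le n(a-\varepsilon)]\le e^{-2n\varepsilon^2}.\tag{3}$$
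The standard proof is short. For $\xi\sim\operatorname{Bernoulli}(a)$, the function $\psi(\lambda)=\ln\mathbb E e^{\lambda(\xi-a)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a tilted Bernoulli variable, so it is at most $1/4$. Hence $\psi(\lambda)\le\lambda^2/8$, and Markov's inequality for $e^{\lambda(N-na)}$ with $\lambda=\pm4\varepsilon$ gives (3).

**Proof of Theorem 1.** We may assume $\alpha+\gamma_0<1$, since otherwise the quantile is $-\infty$.

*Draw the samples in advance.* Attach the $n$ initial inputs, regarded as outputs, to every route with no steps. Recursively, for each route $r$ and each step $\sigma$ extending it, run the agent of $\sigma$ afresh on the $n$ outputs attached to $r$, and attach the results to $r\sigma$. Along any fixed route, this produces $n$ independent rollouts of its path.

When the algorithm needs the batch of a step $\sigma$, let it read the results attached to $r\sigma$, where $r$ is the recorded route to the starting state of $\sigma$. Each step is examined once, so neither these results nor any derived from them have been read before. Given everything read so far, they are therefore distributed as fresh runs on the stored inputs. The law of $(q,p)$ is unchanged.

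*Count.* For a fixed complete route $r$ with path $p_r$, put $x_r=\operatorname{quantile}(Y_{p_r},1-\alpha-\gamma_0)$. Let $N_r$ be the number of its $n$ rollouts whose largest loss is at least $x_r$. By (1), $N_r$ is binomial with success probability at least $\alpha+\gamma_0$. So (3) gives
$$\Pr[N_r\le\alpha n]\le e^{-2n\gamma_0^2}=\frac{\delta}{(d+2)^{|V|-1}}.$$
A route ending at a given state is determined by saying, for each other vertex, that it is skipped or which of its $d+1$ buckets is used. Hence there are at most $(d+2)^{|V|-1}$ complete routes. With probability at least $1-\delta$, all of them have $N_r>\alpha n$.

On this event, let $r$ be the returned route, with budgets $b_i$. By (A), at most $\sum_i b_in\le\alpha n$ of its rollouts contain a loss above $q$. Since $N_r>\alpha n$, some rollout has a largest loss that is both at least $x_r$ and at most $q$. Therefore $q\ge x_r$, as claimed.

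*Running time.* There are at most $(d+1)^2|V|^2$ steps. Each requires $n$ samples and one order statistic of $n$ numbers, which can be found in $O(n)$ time (Blum et al., 1973). ∎

**Proof of Theorem 2.** Let $e_1,\dots,e_m$ be the edges of $p^*$. Put $x=\operatorname{quantile}(Y_{p^*},1-\alpha+\alpha^2/2)$ and $a_i=\Pr[R_{e_i}>x]$. By independence and (1),
$$e^{-\sum_i a_i}\ge\prod_i(1-a_i)=\Pr[Y_{p^*}\le x]\ge1-\alpha+\frac{\alpha^2}{2}.$$
Taking logarithms,
$$\sum_i a_i\le-\ln\left(1-\alpha+\frac{\alpha^2}{2}\right)=\alpha-\int_0^\alpha\frac{z^2/2}{1-z+z^2/2}\,dz\le\alpha-\frac{\alpha^3}{6},$$
where the last inequality holds because the denominator lies in $(0,1]$.

Set $\varepsilon=\alpha^3/(12m)$, and let $b_i$ be $a_i+\varepsilon$ rounded up to a multiple of $\alpha/d$. Since $\alpha/d\le\varepsilon$, we have $\sum_i b_i\le\sum_i a_i+2m\varepsilon\le\alpha$. So $p^*$ with the budgets $b_i$ is a complete route, and it does not depend on the samples.

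The number of losses above $x$ in the batch of its $i$-th step is $\operatorname{Bin}(n,a_i)$. By (3), that step fails to pass $x$ with probability at most $e^{-2n\varepsilon^2}$. By (B) and a union bound,
$$\Pr[q>x]\le m\,e^{-2n\varepsilon^2}=m\exp\left(-\frac{n\alpha^6}{72m^2}\right).\qquad∎$$

**Remark (A weaker independence assumption).** Suppose only that, in a rollout of each $s$–$t$ path, the losses are independent and have the laws of the corresponding $R_e$. Losses may then depend on inputs, and selection may bias a batch. However, the batch of the $i$-th step above is one of at most $(d+2)^{|V|-1}$ batches drawn in advance in the proof of Theorem 1. Each of these consists of $n$ independent copies of $R_{e_i}$. A union bound therefore gives Theorem 2 with its right-hand side multiplied by $(d+2)^{|V|-1}$. This bound still tends to $0$ as $n,d\to\infty$ with $\ln d=o(n)$.
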